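# High Dimensional Quadratic Discriminant Analysis with Few Useful Features: Statistical and Computational Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ labeled samples from each of two normal populations in $\mathbb R^p$, with unknown means and unknown well-conditioned covariance matrices. An unknown set of $k$ features separates the populations by a symmetrized Kullback–Leibler divergence $L$. For $k\ge\log p$ and $1\ll L\le c_0k$, we show that the sample size needed to label a new observation is of exact order

$$n_{\rm stat}=\min\Big\{\frac{p^2}{L^2},\ \frac{k^2}{L^2}+\frac{k^{3/2}\sqrt{\log(ep/k)}}{L}\Big\}.$$

No sparsity of either covariance or precision matrix is assumed, and $n_{\rm stat}$ can be far smaller than $k$.

We then give a tuning-free polynomial-time classifier which needs, up to a factor $\log^2p$,

$$n_{\rm comp}=\min\Big\{\frac{p^2}{L^2},\ \frac{k^2}{L^2}+\frac{k\min(k,\sqrt p)}{L}\Big\}$$

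samples, and we prove a matching lower bound for low-degree polynomials. Under the $k$-part bipartite planted clique conjecture, we also show that every polynomial-time classifier misses $n_{\rm stat}$ by a polynomial factor on an open region of the phase space. The phase diagram of quadratic discriminant analysis thus has a third region, where classification is possible but computationally hard, although every training sample is labeled.

**Keywords:** high-dimensional classification, quadratic discriminant analysis, feature selection, phase transitions, computational barriers.

## 1. Introduction

Suppose we have $n$ labeled samples from each of two populations $P_y=N(\mu_y,\Sigma_y)$, $y=0,1$, on $\mathbb R^p$. A new sample $X$ is drawn from $P_Y$, with $Y$ uniform on $\{0,1\}$, and we want to predict $Y$. All parameters are unknown, $p$ is large, and only a few features are useful.

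When $\Sigma_0=\Sigma_1$, the oracle rule is linear discriminant analysis (LDA). In rare and weak models, the boundary between possible and impossible classification is known, and fast methods such as thresholding attain it; see [11, 13, 17]. Computational barriers are believed to arise when labels are missing or corrupted [19, 26], and in sparse regression with strongly correlated designs [4].

When $\Sigma_0\neq\Sigma_1$, the oracle rule is quadratic discriminant analysis (QDA). Sparse versions are studied in [14, 18, 20]. Cai and Zhang [8] found the minimax excess risk at bounded separation, up to logarithms. If the quadratic term involves all pairs among $k$ features, their bound requires $n\gg k^2\log p$.

Wang, Wu and Yao [25] obtained phase diagrams for QDA. For unknown precision matrices, they assume that each nonzero off-diagonal entry is much larger than $n^{-1/2}$ and that each row has $o(\sqrt n)$ such entries. They describe their results for this case as partial.

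This leaves two questions:

- How many samples are needed when the useful features interact weakly and densely, so that no single interaction can be detected?
- Can the optimal sample size be attained in polynomial time, as it can for LDA?

This paper addresses them as follows.

- We find the minimax sample size up to constant factors.
- We give an adaptive polynomial-time classifier, and show that no low-degree polynomial improves on its sample size by a power of $p$.
- We reduce a planted clique problem to QDA. This gives a polynomial gap for all efficient classifiers, quadratic or not.

To our knowledge, this is the first statistical–computational gap for fully supervised two-class Gaussian classification with well-conditioned covariance matrices.

### 1.1 Quadratic discriminant analysis with feature selection

Write $\mu=\mu_1-\mu_0$ and $D=\Sigma_1-\Sigma_0$. For centered data, the score $X^\top AX$ has class means that differ by $\langle A,D\rangle$, and a standard deviation of order $\|A\|_F$. So there is no need to estimate a precision matrix. Any $A$ with $\langle A,D\rangle\gg\|A\|_F$ will do.

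The entries of $D$ have unknown signs and may be too small to see. However, if $\hat D_1$ and $\hat D_2$ are independent unbiased estimates of $D$, their entrywise product has mean $D\circ D\ge0$. Feature selection then becomes the search for a block of $\hat D_1\circ\hat D_2$ with a large sum. We do this by an exhaustive scan (QDAscan) or by a semidefinite program (QDAsdp). Details are in Section 2.1.

### 1.2 A model with few useful features

Fix $\Lambda\ge2$. Let $P_{y,S}$ be the marginal of $P_y$ on the features in $S$, and let $J(P,Q)=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)$. Define

$$\Theta=\Big\{(P_0,P_1):\ \Lambda^{-1}I\preceq\Sigma_0,\Sigma_1\preceq\Lambda I,\quad \max_{|S|=k}J(P_{0,S},P_{1,S})\ge L\Big\}.$$

Nothing further is assumed about the remaining features. Our upper bounds hold over $\Theta$.

Our lower bounds hold over a much smaller class. Call a symmetric matrix $D$ *admissible* if it vanishes outside some $k\times k$ principal block, $\|D\|\le1/2$, and $\|D\|_F^2\ge3L$. Let $\Theta_0$ consist of the pairs
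$$P_0=N(0,I),\qquad P_1=N(0,I+D),\qquad D\text{ admissible}.$$
For such a pair, $J=\frac12\mathrm{Tr}\big(D^2(I+D)^{-1}\big)\ge L$. Hence $\Theta_0\subset\Theta$.

Throughout, $p\to\infty$, and $k,L,n$ are arbitrary sequences with

$$\log p\le k\le p,\qquad 1\le L\le c_0k,\tag{1.1}$$

where $c_0>0$ is a small absolute constant. The bound $L\lesssim k$ is natural, since the covariances of $k$ features contribute at most a constant times $k$ to $J$. Put $\ell=\log(ep/k)$. Then $\ell\le k$ and $k\ell\le p$.

The mis-classification rate is $MR=P(\hat Y\ne Y)$, where the probability includes the training data.

### 1.3 Phase transitions

Define

$$n_{\rm stat}=\min\Big\{\frac{p^2}{L^2},\ \frac{k^2}{L^2}+\frac{k^{3/2}\sqrt\ell}{L}\Big\},\qquad
n_{\rm comp}=\min\Big\{\frac{p^2}{L^2},\ \frac{k^2}{L^2}+\frac{k\min(k,\sqrt p)}{L}\Big\}.$$

Under (1.1), $1\le n_{\rm stat}\le n_{\rm comp}$.

**Theorem 1.1** [Lower bound]. *If $n/n_{\rm stat}\to0$, then every classifier has $\liminf_p\sup_{\Theta_0}MR\ge1/2$.*

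**Theorem 1.2** [Upper bound]. *If $L\to\infty$ and $n/n_{\rm stat}\to\infty$, then $\sup_\Theta MR(\mathrm{QDAscan})\to0$.*

The condition $L\to\infty$ is needed even when the parameters are known. In $n_{\rm stat}$, the term $k^2/L^2$ is the cost of learning a rule on known features, and $k^{3/2}\sqrt\ell/L$ is the cost of finding those features. The term $p^2/L^2$ is the cost of using all features without selection.

Section 2 shows that $n_{\rm comp}$ plays the same role for efficient methods. To display both results, use the calibration of [25]:
$$n=p^\delta,\qquad k=p^{1-\zeta},\qquad L=p^\kappa,\qquad 0<\zeta<1,\quad 0<\kappa<1-\zeta.$$
The exponents of $n_{\rm stat}$ and $n_{\rm comp}$ are

$$\begin{aligned}
\delta_{\rm stat}&=\min\big\{2-2\kappa,\ \max\{2(1-\zeta-\kappa),\ \tfrac32(1-\zeta)-\kappa\}\big\},\\
\delta_{\rm comp}&=\min\big\{2-2\kappa,\ \max\{2(1-\zeta-\kappa),\ \min(2-2\zeta,\tfrac32-\zeta)-\kappa\}\big\}.
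\end{aligned}$$

The phase space splits into three regions.

- **Region of impossibility**, $\delta<\delta_{\rm stat}$. No classifier beats random guessing in the worst case.
- **Hard region**, $\delta_{\rm stat}<\delta<\delta_{\rm comp}$. QDAscan succeeds, but polynomials of degree $p^c$ fail for some $c>0$ (Theorem 2.2). On an open part of this region, all polynomial-time classifiers fail under a planted clique conjecture (Theorem 2.3).
- **Region of efficient possibility**, $\delta>\delta_{\rm comp}$. QDAsdp succeeds (Theorem 2.1).

The hard region is nonempty exactly when $\frac12-\zeta<\kappa<\frac{1+3\zeta}2$. In particular, it is nonempty for every $\kappa$ when $k\le\sqrt p$.

The closest earlier results concern detection and localization: of a submatrix with elevated mean [5, 10, 22, 23], of a sparse principal component [1], and of a sparse matrix with large spectral norm [7]. Their hard instances do not settle our question. A covariance perturbation of bounded rank and bounded norm has $L=O(1)$, so even the oracle cannot classify consistently. We need perturbations of diverging rank, often with $n\ll k$. The term $p^2/L^2$ is analogous to the trade-off in likelihood-free testing [15].

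### 1.4 An example

Let $k=p^a$ with $0<a<1/2$, and let $L=c_0k$. The results give the following sample sizes.

| Setting | Sample size |
|---|---|
| Useful features known | any $n\to\infty$ suffices |
| Features unknown, unlimited computation | of order $\sqrt{k\log p}$ |
| Any polynomial-time classifier, under the conjecture | at least $k^{2/3-o(1)}$ |
| QDAsdp, and the low-degree lower bound | $k^{1+o(1)}$ |

Thus about $\sqrt k$ samples suffice to exploit $k$ hidden features, even if every feature has the same marginal law in both classes. Low-degree methods need about the square of that number.

### 1.5 Content and notations

Section 2 gives the algorithms and the computational results. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 is a discussion.

We write $\|A\|$, $\|A\|_F$, $\|A\|_{\max}$ and $\|A\|_{1\to2}$ for the spectral norm, the Frobenius norm, the largest absolute entry and the largest column norm. Also $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$, and $\circ$ is the entrywise product. The matrix $A_{TT}$ is the $T\times T$ block of $A$, padded with zeros when convenient. The ensemble $\mathrm{GOE}_j$ consists of symmetric $j\times j$ matrices with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.

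We write $a\ll b$ if $a/b\to0$. Constants $c,C$ may change from line to line, and auxiliary symbols are local to their subsections. We freely pass to subsequences on which one fixed case of an argument applies.

## 2. Phase transition for efficient classification

### 2.1 New QDA approaches

Both classifiers build a list of candidate directions and choose among them on held-out data. Let $H_s$ keep the $s$ largest entries of a vector or matrix in absolute value and set the others to zero. Candidate matrices are symmetrized, which preserves $\langle A,D\rangle$ and does not increase $\|A\|_F$.

**Algorithm 1: common steps.**

1. *Splitting.* Let $m=\lfloor n/8\rfloor$. From each class take three batches of size $2m$, a validation batch of size $m$, and one further sample $X'_y$.
2. *Parameter estimation.* Within each class and each batch $r=1,2,3$, form $m$ differences $(X_{2i}-X_{2i-1})/\sqrt2$. Let $\hat D_r$ be their second-moment matrix in class 1 minus that in class 0. Let $\hat\mu$ be the difference of the class means in batch 1.
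3. *Candidates.* Form vectors $a$ and matrices $A$ by Algorithm 2 or 3.
4. *Scores.* Each $a$ gives the score $a^\top x$. With $\bar X'=(X'_0+X'_1)/2$, each $A$ gives the two scores $(x-\bar X')^\top A(x-\bar X')$ and $\|A(x-X'_0)\|^2$.
5. *Prediction.* Among all scores, thresholds and orientations, use the rule with the smallest validation error.

**Algorithm 2: QDAscan** (input $k$).

1. Put $u=2k\ell$ and $\nu(A)=\|A\|_F\big(1+\sqrt{u/m}\big)+\|A\|\,u/m$.
2. For $|T|=k$, let $A_T=(\hat D_1)_{TT}$. Let $\hat T$ maximize $\langle A_T,\hat D_2\rangle/\nu(A_T)$.
3. The candidates are $\hat\mu$, $H_k(\hat\mu)$, $\hat D_1$ and $A_{\hat T}$.

**Algorithm 3: QDAsdp** (no tuning parameter). For each $j=1,\dots,p$:

1. Find $\hat Z_j$ that maximizes $\langle Z,\hat D_1\circ\hat D_2\rangle$, up to an additive error 1, over
$$\{Z:\ Z\succeq0,\ \ \mathrm{Tr}\,Z\le j,\ \ 0\le Z_{ab}\le1\text{ for all }a,b\}.$$
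2. Add the candidates $H_j(\hat\mu)$, $H_{j^2}(\hat D_1)$ and $\hat Z_j\circ\hat D_3$.

### 2.2 The polynomial-time upper bound

**Theorem 2.1.** *If $L\to\infty$ and $n\gg n_{\rm comp}\log^2p$, then $\sup_\Theta MR(\mathrm{QDAsdp})\to0$.*

**Remark.** QDAsdp runs in polynomial time and uses none of $k,L,\Lambda$. It therefore succeeds as soon as the hypotheses hold for some pair $(k,L)$.

### 2.3 A matching lower bound for low-degree polynomials

Given a prior $\pi$ on $\Theta_0$, define
$$\mathrm{Corr}_d(\pi)=\sup_f\frac{E[(2Y-1)f]}{\sqrt{E f^2}},$$
where $f$ ranges over polynomials of degree at most $d$ in the training data and $X$. This is the criterion of Schramm and Wein [23].

**Theorem 2.2.** *Let $d=d_p\ge1$ satisfy $d\log p\ll k$ and $n\,d^8\ll n_{\rm comp}$. Then there are priors $\pi$ on $\Theta_0$ with $\mathrm{Corr}_d(\pi)\to0$.*

**Remark.** Equivalently, the two class means of any such polynomial differ by a vanishing fraction of its standard deviation. Failure at degree $d\gg\log p$ is commonly taken as evidence of hardness. It is not a proof for all algorithms, so we also give a reduction.

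### 2.4 A lower bound for all polynomial-time classifiers

Consider a binary matrix with $qb$ rows and $p$ columns, whose rows are split into $q$ known blocks of size $b$. Under $\mathcal H_0$ the entries are independent fair bits. Under $\mathcal H_1$ we also choose one row from each block and a set $S$ of $k$ columns, uniformly at random, and set the resulting $q\times k$ submatrix to 1.

**Conjecture** ($k$-part bipartite planted clique; Brennan and Bresler [2, Conjecture 2.3]). *Suppose $qb$ and $p$ are polynomially related, $q\ll\sqrt{qb}$ and $k\ll\sqrt p$. Then no randomized polynomial-time test of $\mathcal H_0$ against $\mathcal H_1$ has both error probabilities tending to zero.*

As usual for reductions to Gaussian models, we allow real arithmetic and sampling from normal and uniform laws.

**Theorem 2.3.** *Assume the conjecture, and fix $\epsilon>0$. Suppose*
$$p^\epsilon\le k\le p^{1/2-\epsilon},\qquad \sqrt k\le L\le c_0k,\qquad n\le(k^2/L)^{\frac23(1-\epsilon)}.$$
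*Then no randomized polynomial-time classifier has $\limsup_p\sup_{\Theta_0}MR<1/2$.*

**Remark.** In this range $n_{\rm stat}\asymp k^{3/2}\sqrt{\log p}/L$, and
$$(k^2/L)^{2/3}=\frac{k^{3/2}}L\cdot\Big(\frac L{\sqrt k}\Big)^{1/3}.$$
The gap is therefore polynomial whenever $L\ge k^{1/2+c}$. This is the regime in which feature selection dominates the statistical cost by a polynomial factor.

## 3. Proof of lower bounds

On $\Theta_0$, the training sample of class 0 is independent of everything else. Write $Q=N(0,I_p)$.

### 3.1 Proof of Theorem 1.1

Near the boundary, the law of the training data can be far from $Q^{\otimes n}$, so we cannot show that the two are close. We instead bound their divergence per sample. The passage from cumulative to one-step divergence is standard; see [16].

**The prior.** Let $h=\lfloor k/2\rfloor$, $g=\lfloor p/(2h)\rfloor$ and $\sigma^2=2L/h^2$. Fix $2h$ disjoint groups of $g$ features, and form $S$ by choosing one feature uniformly from each group. Independently, let $(B_t)$ be an $h\times h$ matrix of independent standard Brownian motions. Put $B=B_{\sigma^2}$ and
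$$\mathcal G=\Big\{\sup_{t\le\sigma^2}\|B_t\|<\tfrac12,\quad \|B\|_F^2\ge\tfrac32L\Big\}.$$
We have $E\|B\|\le2\sigma\sqrt h=2\sqrt{2L/h}$ and $\|B\|_F^2\sim\sigma^2\chi^2_{h^2}$. For small $c_0$, the inequalities of Doob and Chebyshev give $P(\mathcal G)\ge1/2$. Condition on $\mathcal G$, and let
$$D_{SS}=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},$$
with $D=0$ elsewhere. Then $D$ is admissible.

Let $M_N$ be the law of $N$ samples from $N(0,I+D)$, averaged over this prior. Put $K_N=\mathrm{KL}(M_N\|Q^{\otimes N})$.

**Lemma 3.1.** *There are absolute constants $c,C$ such that:*

*(a) if $N\le ck^2/L$, then $K_N\le C+CN^2L^2/k^2$;*

*(b) if $N\le ck^{3/2}\sqrt\ell/L$, then $K_N\le C+CN^2L^2/p^2$.*

*Proof.* Let $(S',B',D')$ be an independent copy. Jensen's inequality and a Gaussian integral, as in [6], give
$$e^{K_N}\le\int\Big(\frac{dM_N}{dQ^{\otimes N}}\Big)^2dQ^{\otimes N}=E\det(I-DD')^{-N/2}.$$

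Let $I_1,I_2\subset\{1,\dots,h\}$ index the groups, in the first and second half respectively, on which $S$ and $S'$ agree. Let $\tilde B$ be $B'$ with the entries outside $I_1\times I_2$ set to zero. With $T=S\cap S'$, the identity $\det(I-UV)=\det(I-VU)$ gives
$$\det(I-DD')=\det(I-D_{TT}D'_{TT})=\det(I-B^\top\tilde B)^2.$$

Fix $\tilde B$, which has norm at most $1/2$. Consider $f(V)=\det(I-V^\top\tilde B)^{-N}$ on $\{\|V\|\le1/2\}$. The determinant is positive there and is affine in each entry of $V$. Its logarithm has gradient $-\tilde B(I-V^\top\tilde B)^{-1}$. Hence
$$\sum_{i,j}\frac{\partial^2f}{\partial V_{ij}^2}=N(N+1)\,\big\|\tilde B(I-V^\top\tilde B)^{-1}\big\|_F^2\,f\le4N^2\|\tilde B\|_F^2\,f.$$
By Itô's formula, $\exp(-2N^2\|\tilde B\|_F^2t)f(B_t)$, stopped when $\|B_t\|$ reaches $1/2$, is a positive supermartingale. It starts at 1. So, under the unconditioned Brownian law,
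$$E[f(B)1_{\mathcal G}]\le\exp\big(2N^2\sigma^2\|\tilde B\|_F^2\big).$$

Put $a=N\sigma^2\asymp NL/k^2$. Since $\ell\le k$, we have $a^2\le1/8$ in both (a) and (b) when $c$ is small. Under the unconditioned law of $B'$, we have $\|\tilde B\|_F^2\sim\sigma^2\chi^2_r$ with $r=|I_1||I_2|\le|T|^2/4$. Moreover,
$$Ee^{2a^2\chi_r^2}=(1-4a^2)^{-r/2}\le e^{4a^2r}.$$
Removing the two conditionings costs a factor of at most 4. Therefore
$$e^{K_N}\le4\,E\,e^{a^2|T|^2},\qquad |T|\sim\mathrm{Binomial}(2h,1/g).$$

Part (a) follows from $|T|\le k$.

For (b), a Bernoulli$(1/g)$ variable has sub-Gaussian norm $(\log(1+g))^{-1/2}\asymp\ell^{-1/2}$. So $|T|-E|T|$ has squared sub-Gaussian norm at most $Ck/\ell$ [24, Section 2.6]. Since $a^2\le Cc^2\ell/k$, for small $c$ we get
$$Ee^{a^2|T|^2}\le e^{2a^2(E|T|)^2}\,Ee^{2a^2(|T|-E|T|)^2}\le2e^{2a^2(E|T|)^2}.$$
Finally, $E|T|\le2k^2/p$. ∎

We now prove the theorem. By the chain rule,
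$$K_{j+1}-K_j=E\,\mathrm{KL}\big(\mathcal L(X_{j+1}\mid X_1,\dots,X_j)\,\big\|\,Q\big)=\mathrm{KL}(M_{j+1}\|M_j\otimes Q).$$
These increments are nonnegative. By exchangeability and convexity of KL, they are nondecreasing in $j$. Thus $K_{n+1}-K_n\le K_N/(N-n)$ for every $N>n$.

Since $n\ll n_{\rm stat}$, we may assume that
$$n\ll k^2/L^2\qquad\text{or}\qquad n\ll\min\{p^2/L^2,\ k^{3/2}\sqrt\ell/L\}.$$
Choose $N\gg n$ that satisfies the same relation. Then $N\to\infty$, and Lemma 3.1 gives $K_N/N\to0$. By Pinsker's inequality,
$$\mathrm{TV}(M_{n+1},M_n\otimes Q)\to0.\tag{3.1}$$
These are the laws of the class 1 training sample together with $X$, given $Y=1$ and $Y=0$ respectively. The Bayes error is $(1-\mathrm{TV})/2$, which tends to $1/2$. ∎

### 3.2 Proof of Theorem 2.2

Put $x=2Y-1$ and $n'=\min\{p^2/L^2,\ k\min(k,\sqrt p)/L\}$. Then $n_{\rm comp}\le k^2/L^2+n'$.

If $k^2/L^2\ge n'$, then $n\ll k^2/L^2$ and we use the prior of Section 3.1. By Cauchy–Schwarz,
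$$\mathrm{Corr}_d^2\le E\big(E[x\mid\text{data}]\big)^2\le E\big|E[x\mid\text{data}]\big|.$$
The last quantity equals the distance in (3.1), so it tends to 0. From now on, assume $nd^8\ll n'$.

**The prior.** Let $\rho=k/(2p)$ and $\eta^2=60L/k^2$. Take independent $s_j\sim\mathrm{Bernoulli}(\rho)$ and independent random signs $\varepsilon_{jj'}=\varepsilon_{j'j}$. Define
$$D^*_{jj'}=\eta\,s_js_{j'}\varepsilon_{jj'}\quad(j\ne j'),\qquad D^*_{jj}=0.$$
With probability at least $1-Ce^{-ck}$, we have $k/4\le\sum_js_j\le k$ and $\|D^*\|\le C\eta\sqrt k$ [24, Section 4.4]. On this event $D^*$ is admissible, provided $c_0$ is small. Let $D=D^*$ on this event. Otherwise let $D$ be a fixed admissible matrix with zero diagonal.

**Reduction to cumulants.** We use the following result [23, Theorem 2.2]. Suppose one observes $U+Z$, where $Z$ is standard normal and independent of $(x,U)$. Then
$$\mathrm{Corr}_d^2\le\sum_{|\alpha|\le d}\frac{c_\alpha^2}{\alpha!},\qquad\text{where}\quad\sum_\alpha c_\alpha\frac{\lambda^\alpha}{\alpha!}=\frac{E[xe^{\langle\lambda,U\rangle}]}{E[e^{\langle\lambda,U\rangle}]}\tag{3.2}$$
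as formal power series. In [23], $x$ is a function of $U$. Replacing $x$ by $E[x\mid U]$ changes neither side. We evaluate (3.2) by conditioning on latent variables, a device also used in [12].

By Jensen's inequality, we may average out the class 0 sample. Let $X_1,\dots,X_n$ be the class 1 sample, and let $X_0=X$. Put $D^{(0)}=YD$ and $D^{(i)}=D$ for $i\ge1$. Since $\|D\|\le1/2$, we can write $\sqrt2X_i=U_i+Z_i$, where the $U_i\sim N(0,I+2D^{(i)})$ are independent given $(Y,D)$.

For a triple $e=(i,j,j')$ with $j\ne j'$, let $\xi_e=D^{(i)}_{jj'}$ and $\lambda_e=\lambda_{ij}\lambda_{ij'}$. Then
$$E[e^{\langle\lambda,U\rangle}\mid Y,D]=\exp\Big(\tfrac12\|\lambda\|^2+\sum_e\xi_e\lambda_e\Big).$$
The ratio in (3.2) therefore equals
$$\sum_{t\ge1}\frac1{t!}\sum_{\mathbf e=(e_1,\dots,e_t)}\mathrm{cum}(\mathbf e)\,\lambda_{e_1}\cdots\lambda_{e_t},$$
where $\mathrm{cum}(\mathbf e)$ is the joint cumulant of $x,\xi_{e_1},\dots,\xi_{e_t}$.

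For $|\alpha|=2t$, the coefficient $c_\alpha$ is $\alpha!/t!$ times a sum of at most $(2t)!/\alpha!$ of these cumulants. Cauchy–Schwarz and $\binom{2t}t\le4^t$ give
$$\mathrm{Corr}_d^2\le\sum_{1\le t\le d/2}4^t\sum_{\mathbf e=(e_1,\dots,e_t)}\mathrm{cum}(\mathbf e)^2.\tag{3.3}$$

In the moment–cumulant formula for $t+1$ variables, the absolute values of the coefficients sum to at most $(t+1)^t\le d^t$. All our variables are bounded by 1. So replacing $D$ by $D^*$ changes each cumulant by at most $C(t+1)d^te^{-ck}$. Since $n\le p^2$, there are at most $p^{5t}$ lists of length $t$. Hence the right side of (3.3) is at most twice its value for $D^*$, plus $p^{Cd}e^{-ck}=o(1)$. It remains to bound it for $D^*$.

**Counting.** View a list $\mathbf e$ as a multigraph on the features, with one edge $\{j,j'\}$ for each triple. Suppose it has $v$ vertices and $r$ connected components. Its cumulant vanishes unless both conditions below hold.

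- Every pair $\{j,j'\}$ occurs an even number of times. Otherwise, flipping $\varepsilon_{jj'}$ changes the sign of the cumulant.
- Every component contains a triple with $i=0$. Otherwise, the variables of that component are independent of all the others, including $x$.

By the first condition there are at most $t/2$ distinct edges. Thus $r\le t/2$ and $v\le t/2+r\le t$. By the second, at least $r$ triples have $i=0$. So the number of contributing lists with given $(t,v,r)$ is at most $p^vt^{2t}2^tn^{t-r}$.

Every product of moments in the cumulant formula has absolute value at most $\eta^t\rho^v$. Hence $|\mathrm{cum}(\mathbf e)|\le d^t\eta^t\rho^v$.

Put $a=n\eta^2$, $\omega=\max(1,p\rho^2)$ and $\gamma=a\max(\sqrt\omega,\ \omega/\sqrt n)$. The lists with given $(t,v,r)$ contribute to (3.3) at most
$$(2d^4)^t\,a^t\omega^vn^{-r}\le(2d^4)^t\,a^t\omega^{t/2}(\omega/n)^r\le(2d^4\gamma)^t.$$
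There are at most $t^2\le4^t$ pairs $(v,r)$, so the total is at most $\sum_{t\ge1}(8d^4\gamma)^t$. Finally,
$$\gamma\le C\max\Big\{\frac{nL}{k^2},\ \frac{nL}{k\sqrt p},\ \frac{\sqrt n\,L}p\Big\}\le C\sqrt{n/n'}\ll d^{-4}.$$
So the total tends to 0. ∎

### 3.3 Proof of Theorem 2.3

The reduction must create a high-rank covariance among $k$ features without knowing which features they are. It does so by creating a covariance among the *samples*, which can be done one feature at a time. The following elementary identity converts one kind of covariance into the other.

**Lemma 3.2** [Transposition]. *Let $N\le k$. Let $G$ be a random symmetric $k\times k$ matrix with $\|G\|\le1/2$, whose law is invariant under orthogonal conjugation. Let $W$ be its upper left $N\times N$ block, and let $Z$ be an independent $N\times k$ standard normal matrix. Then $(I+W)^{1/2}Z$ and $Z(I+G)^{1/2}$ have the same law.*

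*Proof.* At $T\in\mathbb R^{N\times k}$, the two characteristic functions are
$$e^{-\|T\|_F^2/2}\,Ee^{-\mathrm{Tr}(WTT^\top)/2}\qquad\text{and}\qquad e^{-\|T\|_F^2/2}\,Ee^{-\mathrm{Tr}(GT^\top T)/2}.$$
Both $W$ and $G$ are orthogonally invariant. If $t_1,\dots,t_N$ are the singular values of $T$, both expectations therefore equal $E\exp\big(-\frac12\sum_{i\le N}t_i^2G_{ii}\big)$. ∎

We also need a tool for changing distributions. It is a form of the rejection kernels in [2, 3, 22] and the signed kernels in [21].

**Lemma 3.3.** *Let $Q_0,\dots,Q_r$ be probability laws. Let $\psi_1,\dots,\psi_r$ be bounded functions with $E_{Q_i}\psi_j=1\{i=j\}$ for $0\le i\le r$ and $1\le j\le r$. Let $R_0=1,R_1,\dots,R_r$ be probability densities with respect to a standard normal law $\phi$, and set*
$$F(y,z)=1+\sum_{j=1}^r\psi_j(y)\big(R_j(z)-1\big).$$
*Suppose that $0\le F(y,z)\le2$ for all $y$ and all $z$ in a set $\mathcal B$, and that*
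$$\beta:=\Big(1+2\sum_j\|\psi_j\|_\infty\Big)\max_{0\le j\le r}\int_{\mathcal B^c}R_j\,d\phi\le\tfrac12.$$
*Then there is a randomized map, using at most $p$ evaluations of $F$, that sends each $Q_i$ to within total variation $\beta+(3/4)^p$ of $R_i\phi$.*

*Proof.* Given $y$, propose $z\sim\phi$ and accept it with probability $1_{\mathcal B}(z)F(y,z)/2$. Repeat until acceptance, at most $p$ times.

We have $\int F\,d\phi=1$ and $\int_{\mathcal B^c}|F|\,d\phi\le\beta$. So each proposal is accepted with probability at least $1/4$, and the density of an accepted point is within $2\beta$ of $F(y,\cdot)$ in $L^1(\phi)$. Now average over $y\sim Q_i$, using $E_{Q_i}F(\cdot,z)=R_i(z)$. ∎

**Parameters.** Put $N_0=(k^2/L)^{2/3}$, so that $k^{2/3}\le N_0\le k$. Let $b$ be the power of 2 in $[\sqrt{N_0},2\sqrt{N_0})$, and set
$$q=\big\lceil N_0^{(1-\epsilon)/2}\big\rceil,\qquad N=2qb,\qquad\eta=\frac{2\sqrt L}k=2N_0^{-3/4},\qquad\tau=\frac1{2\log p},\qquad\gamma=\frac\tau{\sqrt b}.$$
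Then $N\asymp N_0^{1-\epsilon/2}$, so $n\ll N\ll k$. The parameters $(q,b,k,p)$ satisfy the hypotheses of the conjecture.

We transform the binary matrix in four steps. In each use of Lemma 3.3 we take $\mathcal B=\{\|z\|_\infty\le\log p\}$. The target laws are normal with bounded means and variances, and the $\psi_j$ are bounded by a power of $p$. Hence $\beta\le e^{-c\log^2p}$. Given the planted rows and columns and the shared randomness, the lemma is applied to independent entries, at most $p^2$ times in all. The errors add up to $o(1)$, and we omit them below.

**Step 1: bits to normals.** Apply Lemma 3.3 to every entry, with $Q_0$ a fair bit, $Q_1$ the point mass at 1, $\psi_1(y)=2y-1$ and $R_1(z)=e^{\tau z-\tau^2/2}$. On $\mathcal B$ we have $|R_1-1|\le1$, as required. Planted entries become $N(\tau,1)$, and all others become $N(0,1)$.

**Step 2: spreading the signal.** As in the Bernoulli rotations of [2], multiply each block of $b$ rows by $H/\sqrt b$, where $H$ is a Hadamard matrix. Unplanted columns remain standard normal. Each block has exactly one planted row, so the planted columns become independent $N(\gamma\sigma,I_{qb})$, with a common unknown $\sigma\in\{\pm1\}^{qb}$.

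**Step 3: hidden signs to a hidden ordering of eigenvalues.** Draw the eigenvalues $w_1\ge\dots\ge w_N$ of $\eta\,\mathrm{GOE}_N$. By symmetry, $Ew_i=-Ew_{N+1-i}$. Each $w_i$ is a $\sqrt2\eta$-Lipschitz function of standard normal variables. So, with probability tending to 1,
$$\bar w:=\max_i|w_i|\le3\eta\sqrt N\le CN_0^{-1/4-\epsilon/4},\qquad\max_i|w_i+w_{N+1-i}|\le\eta\log p.\tag{3.4}$$
If (3.4) fails, we output an arbitrary matrix.

For $i\le qb$, write $w=w_i$ and $w'=w_{N+1-i}$. We map each entry of row $i$ to a pair of entries, placed in rows $i$ and $N+1-i$, in such a way that
$$\begin{aligned}N(0,1)&\mapsto N(0,I_2),\\ N(\gamma,1)&\mapsto N\big(0,\mathrm{diag}(1+w,1+w')\big),\\ N(-\gamma,1)&\mapsto N\big(0,\mathrm{diag}(1+w',1+w)\big).\end{aligned}$$
Let $R_+$ and $R_-$ be the densities of the last two targets with respect to $N(0,I_2)$. In Lemma 3.3 take $\psi_\pm=(\psi_e\pm\psi_o)/2$, where
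$$\psi_o(y)=\frac{\sqrt e\,\sin y}{\sin\gamma},\qquad\psi_e(y)=\frac{1-\sqrt e\,\cos y}{1-\cos\gamma}.$$
Under $N(\theta,1)$ these have means $\sin\theta/\sin\gamma$ and $(1-\cos\theta)/(1-\cos\gamma)$. So $\psi_\pm$ have the required means, and
$$F=1+\psi_o\,\frac{R_+-R_-}2+\psi_e\Big(\frac{R_++R_-}2-1\Big).$$
On $\mathcal B$, Taylor expansion gives
$$R_+(z)=1+\tfrac w2(z_1^2-1)+\tfrac{w'}2(z_2^2-1)+O(\bar w^2\log^4p).$$
The same holds for $R_-$ with $w$ and $w'$ exchanged. Therefore
$$|F-1|\le C\log^4p\,\Big(\frac{\bar w}\gamma+\frac{|w+w'|+\bar w^2}{\gamma^2}\Big).$$
This tends to 0, by (3.4) and because $\gamma\asymp N_0^{-1/4}/\log p$ and $N_0\ge p^{2\epsilon/3}$. So the lemma applies.

We now have an $N\times p$ matrix. Its planted columns are independent $N(0,I+W_\sigma)$, where $W_\sigma$ is diagonal. Whatever $\sigma$ is, the diagonal of $W_\sigma$ is a permutation of $w_1,\dots,w_N$.

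**Step 4: rotation.** Multiply on the left by a Haar orthogonal matrix $O$. Unplanted columns remain standard normal, and remain independent of $O$ and $W_\sigma$. Planted columns are conditionally independent $N(0,I+W)$, where $W=OW_\sigma O^\top$. This matrix has GOE eigenvalues and independent Haar eigenvectors. Hence $W\sim\eta\,\mathrm{GOE}_N$, independently of $S$.

**The law of the output.** Let $G$ be $\eta\,\mathrm{GOE}_k$ conditioned on $\|G\|\le1/2$ and $\|G\|_F^2\ge3L$. Since $\eta^2k^2=4L$ and $\eta\sqrt k\le2\sqrt{c_0}$, this event has probability tending to 1. So the law of the $N\times N$ corner of $G$ is within $o(1)$ of that of $W$ in total variation. Also, $G$ is orthogonally invariant. By Lemma 3.2, up to $o(1)$ in total variation:

- under $\mathcal H_0$, the $N$ rows are independent $N(0,I_p)$;
- under $\mathcal H_1$, they are conditionally independent $N(0,I+D)$, where $D_{SS}=G$ and $D$ is admissible.

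**The test.** Suppose a polynomial-time classifier has $\sup_{\Theta_0}MR\le\frac12-c_1$ for some $c_1>0$ and all large $p$. Split the rows into $\lfloor N/(n+1)\rfloor\to\infty$ groups of size $n+1$.

In each group, use $n$ rows as the class 1 training sample, and simulate the class 0 sample from $Q$. Draw a fair label $Y$. Let $X$ be the remaining row if $Y=1$, and a fresh draw from $Q$ if $Y=0$. Run the classifier and record whether it is correct.

Under $\mathcal H_0$ the outcomes are independent with success probability $1/2$. Under $\mathcal H_1$ they are independent given $D$, with success probability at least $\frac12+c_1$. Comparing the fraction of successes with $\frac12+\frac{c_1}2$ gives a polynomial-time test with vanishing errors. This contradicts the conjecture. ∎

## 4. Proof of upper bounds

Fix an arbitrary sequence of pairs in $\Theta$, and let $S$ attain the maximum in the definition of $\Theta$. It suffices to prove that $MR\to0$ along this sequence. Constants may now depend on $\Lambda$. In both theorems $m\asymp n\to\infty$.

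### 4.1 Preparations and notations

With all vectors and matrices restricted to $S$,
$$J(P_{0,S},P_{1,S})=\tfrac12\mathrm{Tr}(\Sigma_0^{-1}D\Sigma_1^{-1}D)+\tfrac12\mu^\top(\Sigma_0^{-1}+\Sigma_1^{-1})\mu\le\tfrac{\Lambda^2}2\|D_{SS}\|_F^2+\Lambda\|\mu_S\|^2.$$
Writing $G=\|D_{SS}\|_F^2$, we obtain
$$\|\mu_S\|^2\ge L/\Lambda^2\qquad\text{or}\qquad G\ge L/\Lambda^2.\tag{4.1}$$

Let $\Xi_r=\hat D_r-D$. These three matrices are independent and centered. For a fixed symmetric $A$, a fixed set $T$ and $t>0$, standard bounds for Gaussian quadratic forms and Gaussian matrices [24, Sections 4.4 and 6.2] give
$$E(\Xi_r)_{ij}^2\le\frac Cm,\qquad E\langle A,\Xi_r\rangle^2\le\frac{C\|A\|_F^2}m,\qquad E\|(\hat D_r)_{TT}\|\le C\Big(1+\frac{|T|}m\Big),\tag{4.2}$$
$$P\Big(|\langle A,\Xi_r\rangle|>C\big(\|A\|_F\sqrt{t/m}+\|A\|\,t/m\big)\Big)\le4e^{-t}.\tag{4.3}$$

We also use a deterministic fact about thresholding. Let $a=H_s(\theta+\xi)\neq0$ and $\xi^*=\max_{|T|=s}\|\xi_T\|$. For every $T$ of size $s$,
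$$\frac{\langle a,\theta\rangle}{\|a\|}\ge\|a\|-\xi^*\ge\|\theta_T\|-2\xi^*.\tag{4.4}$$

Call a candidate *good* if its ratio $\langle a,\mu\rangle/\|a\|$, or $\langle A,D\rangle/\|A\|_F$, tends to infinity in probability.

**Lemma 4.1.** *If there are $M$ candidates, $\log(2M)\ll m$, and one candidate is good, then $MR\to0$.*

*Proof.* Condition on the three batches. Normalize the good candidate to have norm 1, and let $R$ be its ratio. We may assume $R\ge1$. We claim that one of its scores, with a suitable threshold, has error at most $C/R$ on average over $X_0',X_1'$. For a vector this is Chebyshev's inequality. For a matrix there are two cases.

- Case 1: $\|A\mu\|^2\le R$. Given $Y=y$, the vector $X-\bar X'$ is normal with mean $(y-\frac12)\mu$ and covariance $\Sigma_y+(\Sigma_0+\Sigma_1)/4$. The two class means of $(X-\bar X')^\top A(X-\bar X')$ therefore differ by exactly $R$. The variances are at most $C(1+\|A\mu\|^2)\le CR$. Threshold at the midpoint and apply Chebyshev's inequality.
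- Case 2: $\|A\mu\|^2>R$. Given $Y=y$, we have $A(X-X_0')=yA\mu+\xi$ with $E\|\xi\|^2\le2\Lambda$. Thresholding its norm at $\|A\mu\|/2$ gives error at most $8\Lambda/R$.

By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over scores, the validation step adds at most $C\sqrt{\log(2M)/m}$ to the expected error. ∎

QDAscan has four candidates. QDAsdp has $3p$, and $m\gg\log p$ in Theorem 2.1. So for each theorem it suffices to exhibit a good candidate.

### 4.2 Cases common to both algorithms

Both theorems assume $m\gg n_{\rm stat}$. Both lists contain $\hat\mu$, $H_k(\hat\mu)$ and $\hat D_1$.

**The signal is in the mean.** Suppose $\|\mu_S\|^2\ge L/\Lambda^2$. Since $\ell\le k$, either $m\gg p^2/L^2$ or $m\gg k\ell/L$.

In the first case, $\langle\hat\mu,\mu\rangle=\|\mu\|^2(1+o_P(1))$, while
$$\|\hat\mu\|\le\|\mu\|+O_P\big(\sqrt{p/m}\big)=o_P(\|\mu\|^2).$$
So $\hat\mu$ is good.

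In the second case, Gaussian concentration and $\binom pk\le e^{k\ell}$ give
$$\max_{|T|=k}\|(\hat\mu-\mu)_T\|=O_P\big(\sqrt{k\ell/m}\big)=o_P(\sqrt L).$$
By (4.4), $H_k(\hat\mu)$ is good.

In view of (4.1), we assume from now on that $G\ge L/\Lambda^2$.

**No selection is needed.** Suppose $m\gg p^2/L^2$. By (4.2), $\langle\hat D_1,D\rangle=\|D\|_F^2(1+o_P(1))$, while
$$\|\hat D_1\|_F\le\|D\|_F+O_P(p/\sqrt m)=o_P(\|D\|_F^2).$$
So $\hat D_1$ is good.

### 4.3 Proof of Theorem 1.2

With $u=2k\ell$, the remaining case is
$$k/\sqrt m\ll L,\qquad k\sqrt u/m\ll L.\tag{4.5}$$

Condition on $\hat D_1$, and apply (4.3) with $t=u$ to each $A_T$. With probability at least $1-4e^{-k\ell}$, we have $|\langle A_T,\Xi_2\rangle|\le C\nu(A_T)$ for all $T$ of size $k$. On this event, the definition of $\hat T$ gives
$$\frac{\langle A_{\hat T},D\rangle}{\nu(A_{\hat T})}\ge\frac{\langle A_S,D\rangle}{\nu(A_S)}-2C.\tag{4.6}$$

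By (4.2), $\langle A_S,D\rangle=G(1+o_P(1))$, and
$$\nu(A_S)=O_P\Big(\sqrt G+\frac k{\sqrt m}+\sqrt{\frac{Gu}m}+\frac{k\sqrt u}m+\frac um+\frac{ku}{m^2}\Big).$$
Every term is $o(G)$:

- the first, because $G\to\infty$;
- the second and fourth, by (4.5);
- the third and fifth, because $\sqrt u\le\sqrt2\,k$ and (4.5) give $u/m\ll L$;
- the last, because $ku/m^2=(k\sqrt u/m)^2/k\ll L^2/k\le L$.

So the right side of (4.6) tends to infinity in probability. Since $\nu(A)\ge\|A\|_F$, the candidate $A_{\hat T}$ is good. ∎

### 4.4 Proof of Theorem 2.1

Two cases remain.

**Case 1: $k\le\sqrt p$ and $m\gg(k^2/L)\log^2p$.** By (4.3) and a union bound, $\|\Xi_1\|_{\max}=O_P(\sqrt{\log p/m})$. By (4.4), the ratio of $H_{k^2}(\hat D_1)$ is at least
$$\sqrt G-2k\|\Xi_1\|_{\max}=\sqrt G\,(1-o_P(1)).$$
So this candidate is good.

**Case 2: $m\gg(k^2/L^2+k\sqrt p/L)\log^2p$.** By Section 4.2, we may assume $m\le p^3$.

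We use a bound of Chen, Gittens and Tropp [9, Theorem 1.1]. If $\hat\Sigma$ is the second-moment matrix of $m$ independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, $p\ge3$, and $M$ is a fixed symmetric matrix, then
$$\big(E\|M\circ(\hat\Sigma-\Sigma)\|^2\big)^{1/2}\le C\|\Sigma\|\Big(\|M\|_{1\to2}\sqrt{\frac{\log p}m}+\|M\|\frac{\log p\,\log(mp)}m\Big).\tag{4.7}$$

Let
$$\mathcal E=\hat D_1\circ\hat D_2-D\circ D=D\circ\Xi_1+\hat D_1\circ\Xi_2.$$
We have $\|D\|_{1\to2}\le\|D\|\le\Lambda$. By (4.2) and (4.3),
$$\|\hat D_1\|_{1\to2}\le\Lambda+\sqrt p\,\|\Xi_1\|_{\max}=O_P\Big(1+\sqrt{\frac{p\log p}m}\Big),\qquad\|\hat D_1\|=O_P\Big(1+\frac pm\Big).$$
Apply (4.7) to each class, first with $M=D$ and then, conditionally on batch 1, with $M=\hat D_1$. This gives
$$k\|\mathcal E\|=O_P\Big(k\sqrt{\frac{\log p}m}+\frac{k\sqrt p\log p}m+\frac{k\log^2p}m+\frac1k\Big(\frac{k\sqrt p\log p}m\Big)^2\Big)=o_P(L),$$
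where the last term is handled by $L\le k$.

Write $\hat Z=\hat Z_k$. The matrix $1_S1_S^\top$ is feasible for $j=k$, and every feasible $Z$ satisfies $|\langle Z,\mathcal E\rangle|\le k\|\mathcal E\|$. Hence
$$G':=\langle\hat Z,D\circ D\rangle\ge G-2k\|\mathcal E\|-1=G(1-o_P(1)).$$
The entries of $\hat Z$ lie in $[0,1]$, so $\|\hat Z\circ D\|_F^2\le G'$. Also $\|\hat Z\|_F\le\mathrm{Tr}\,\hat Z\le k$.

Finally, $\Xi_3$ is independent of $\hat Z$. For $A=\hat Z\circ\hat D_3$, the bounds (4.2) give
$$\langle A,D\rangle=G'+\langle\hat Z\circ D,\Xi_3\rangle=G'+O_P\big(\sqrt{G'/m}\big),$$
$$\|A\|_F\le\sqrt{G'}+O_P(k/\sqrt m)=o_P(G').$$
So $A$ is good. ∎

## 5. Discussion

Feature selection plays different roles in LDA and QDA. A feature with a mean shift carries evidence of its own, so features can be screened one at a time. A feature with many weak interactions may be recognizable only together with the other useful features. An exhaustive search can use this joint evidence with about $k^{3/2}/L$ samples. For low-degree methods, this selection term becomes $k\min(k,\sqrt p)/L$.

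The statistical boundary and the low-degree lower bound are unconditional. For arbitrary polynomial-time classifiers, our result is conditional and does not cover the whole hard region. In the range of Theorem 2.3, it places the efficient sample size between $(k^2/L)^{2/3}$ and $k^2/L$, up to factors $p^{o(1)}$. We expect the larger value to be correct, as Theorem 2.2 suggests, but we have no reduction that reaches it. It also remains open whether the ordinary planted clique conjecture is enough to give a gap.
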